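# A Noise Threshold for Factorized Subgradient Descent in Non-smooth Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest SVD-free approach to nuclear norm regularization is to write the matrix as $UV^\top$ and run subgradient descent with weight decay on the factors. We determine when this non-convex method reaches the global optimum for a general non-smooth convex loss. The answer depends on the amount of noise added to the updates. If the factors are wide enough and the noise exceeds the natural scale of the subgradients by a polylogarithmic factor, the last iterate converges globally at an $\widetilde O(1/\sqrt T)$ rate, where $T$ is the number of iterations. This holds for every non-negative convex Lipschitz loss, with exact or stochastic subgradients. To the best of our knowledge, earlier analyses at this level of generality only certify stationarity, at an $O(T^{-1/4})$ rate. The noise level cannot be lowered by more than logarithmic factors. We construct a piecewise linear loss on $5\times5$ matrices for which, with no noise or with small constant noise, the error stays above a constant however small the step size is. A second example defeats every schedule of small step sizes in the noiseless case. Neither example has spurious local minima at full width.

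## 1 Introduction

Low-rank models in collaborative filtering, multi-task learning and network analysis are commonly fitted by solving

$$\min_{A\in\mathbb R^{m\times n}}F(A)=f(A)+\lambda\|A\|_*,\tag{1}$$

where $f$ is convex, $\lambda>0$, and $\|A\|_*$ is the nuclear norm. Throughout, $m\le n$, $N=m+n$, and $F_*$ is the optimal value.

Classical first-order methods for (1) compute a singular value decomposition (SVD) in every iteration. For non-smooth $f$, Xiao *et al.* [2017] replace the SVD by one leading singular pair and keep the $O(1/\sqrt T)$ rate. They set aside an older approach [Rennie and Srebro, 2005], which needs no singular vectors at all:

$$\min_{U\in\mathbb R^{m\times k},\,V\in\mathbb R^{n\times k}}f(UV^\top)+\frac\lambda2\left(\|U\|_F^2+\|V\|_F^2\right).\tag{2}$$

Their objection is that (2) is non-convex and comes with no global guarantee.

Local minima are not the obstacle when $k\ge N$. Stack $U$ and $V$ into $W\in\mathbb R^{N\times k}$. The objective of (2) is a convex function of $X=WW^\top$, and $W=X^{1/2}O$ for some $O$ with orthonormal rows. Every $X'\succeq0$ near $X$ is therefore realized by the nearby factor $X'^{1/2}O$, so every local minimum is global. It remains to ask whether subgradient descent finds one, and how fast.

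In this paper, we answer both questions for wide factorizations. First, we prove that subgradient descent on (2), with enough Gaussian noise, solves (1) at an $\widetilde O(1/\sqrt T)$ rate. Second, we obtain the same rate from stochastic subgradients. Finally, we show that the noise is necessary and that our noise level is tight up to logarithmic factors. With too little noise, the oscillation of the iterates across the kinks of $f$ can turn a saddle point into a trap. Thus the objection of Xiao *et al.* is correct for the plain method, and one additional term in the update removes it.

These results concern the convergence of the factorized method, and they do not give a faster solver for dense problems. Our analysis needs width $\widetilde O(N^2)$ for Gaussian noise, or width $2N$ for orthogonalized noise.

**Applications**  We make no assumption of incoherence, restricted isometry or a planted solution. In particular, the guarantee covers both problems considered by Xiao *et al.*, for arbitrary data $Y$:

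- **Robust Low-rank Matrix Approximation:** $f$ is the mean absolute deviation between $A$ and $Y$.
- **Sparse and Low-rank Link Prediction:** $f$ is a hinge loss plus $\gamma\|A\|_1$ [Richard *et al.*, 2012], where we count the second regularizer as part of the loss.

## 2 Related Work

We review methods for (1) and (2), and then the general theory that comes closest to our results.

### 2.1 Nuclear-norm Regularized Problems

Among convex methods for non-smooth losses, Xiao *et al.* [2017] use leading singular pairs and assume bounded iterates. Thekumparampil *et al.* [2020] reach the same rate with linear minimization over a constraint set.

The theory of factorized formulations [Burer and Monteiro, 2003] mostly assumes smoothness. In that case rank-deficient local minima are global [Bach *et al.*, 2008], and convex steps can be inserted to escape other critical points [Lee *et al.*, 2022]. For non-smooth losses, subgradient descent converges locally under sharpness [Charisopoulos *et al.*, 2021]. The closest global result is that of Ma and Fattahi [2023], who treat $\ell_1$ matrix recovery from small initialization under a restricted isometry condition. Theorems 3 and 4 show that noiseless guarantees of this kind cannot extend to all convex losses.

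### 2.2 Non-convex Non-smooth Problems

Problem (2) is weakly convex, for which the subgradient method approaches stationarity at an $O(T^{-1/4})$ rate [Davis and Drusvyatskiy, 2019]. Noisy subgradient methods asymptotically avoid strict saddles that have suitable active manifolds [Davis *et al.*, 2021; Bianchi *et al.*, 2024]. Without that structure, noiseless dynamics on a general weakly convex function can converge to a saddle [Davis and Drusvyatskiy, 2022]. Our examples are factorizations of convex problems, and the first one withstands noise.

For non-smooth functions that become convex after a change of variables, Fatkhullin *et al.* [2023] prove a global $\widetilde O(T^{-1/3})$ rate. They need a Lipschitz inverse, which $W\mapsto WW^\top$ lacks. Reductions to mirror descent need a commuting parametrization [Li *et al.*, 2022], which this map is not. Mean-field Langevin analyses [Chizat, 2022; Nitanda *et al.*, 2022] cover wide noisy models, but they assume smoothness, and their general rates deteriorate exponentially as the noise decreases.

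Our upper bound uses the Bures–Wasserstein view of covariance dynamics [Lambert *et al.*, 2022], Dikin ellipsoids [Nesterov and Nemirovskii, 1994], a dyadic form of Young's integral estimate [Young, 1936], and the last-iterate argument of Shamir and Zhang [2013]. Our lower bounds draw on vibrational stabilization [Meerkov, 1980]. They also exploit the sensitivity of sliding motion to discretization where discontinuities intersect [Jeffrey *et al.*, 2018].

## 3 Main Results

We present the algorithm, its stochastic version, and the two lower bounds. For a horizon $T\ge2$ and a failure probability $p\in(0,1)$, let $L=\ln(eT/p)$.

### 3.1 The Basic Algorithm

The method has step size $\eta$, noise level $\sigma$ and width $k$. With $A_t=U_tV_t^\top$ and $g_t\in\partial f(A_t)$, it iterates

$$\begin{aligned}U_{t+1}&=U_t-\eta\,(g_tV_t+\lambda U_t)+\tfrac{\eta\sigma}{\sqrt k}\,\Xi_t^U,\\ V_{t+1}&=V_t-\eta\,(g_t^\top U_t+\lambda V_t)+\tfrac{\eta\sigma}{\sqrt k}\,\Xi_t^V.\end{aligned}\tag{3}$$

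The choice $\sigma=0$ gives plain subgradient descent on (2). Put $\delta=\eta\sigma^2/(2-\eta\lambda)$.

**Algorithm 1** Noisy Factorized Subgradient Descent

1. **Initialize:** $W_0=[U_0;V_0]=\sqrt{\delta/\lambda}\,[I_N,\,0]$, so that $A_0=0$.
2. **For** $t=0,\dots,T-1$: obtain $g_t$, draw a fresh standard Gaussian matrix $\Xi_t=[\Xi_t^U;\Xi_t^V]$, and apply (3).
3. **Output:** $A_T$.

**Assumption 1.** *The loss $f$ is convex, non-negative and $G$-Lipschitz in the Frobenius norm. Moreover $G\ge\lambda$, and $f(0)\le C$ for some $C>0$.*

Let $R=C/\lambda$, which bounds the nuclear norm of every minimizer.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Under Assumption 1, suppose that*

$$\sigma\ge KL^5G\sqrt R,\qquad k\ge\frac{N^2L^2\sigma^2}{G^2R},\qquad \frac1\sigma\sqrt{\frac{KRL}{T}}\le\eta\le\frac C{\sigma^2}.$$

*Then, with probability at least $1-p$,*

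$$F(A_T)-F_*\le7mL\,\eta\sigma^2\qquad\text{and}\qquad F(\widehat A_T)-F_*\le7(G/\lambda)^2L\,\eta\sigma^2,$$

*where $\widehat A_T$ is obtained by soft-thresholding the singular values of $A_T$ at level $2\delta L/\lambda$.*

The smallest admissible $\sigma$ and $\eta$ allow $k=O(N^2L^{12})$ and give

$$F(A_T)-F_*=O\!\left(\frac{m\,GR\,L^{13/2}}{\sqrt T}\right).$$

With this $\sigma$, the range for $\eta$ is non-empty once $T\ge K^3L^{11}G^2/\lambda^2$. The second inequality shows that one optional SVD at the end removes all dependence of the error on the dimensions.

### 3.2 The Stochastic Setting

The method can also be driven by sampled subgradients.

**Assumption 2.** *Conditionally on the past, $g_t$ has its mean in $\partial f(A_t)$. Also $\|g_t\|_F\le G$ almost surely.*

**Theorem 2.** *Under Assumptions 1 and 2, the conclusion of Theorem 1 holds with the same parameters. It also holds for every $k\ge2N$ if the Gaussian matrix is replaced by any $\Xi_t$ with $\Xi_t\Xi_t^\top=kI$ and $W_t\Xi_t^\top=0$.*

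### 3.3 Problems with Too Little Noise

In the next result $G$, $C$ and $\lambda$ are absolute constants. Theorem 1 therefore solves the instance with $\sigma=O(L^5)$ at every sufficiently large width.

**Theorem 3.** *There exist $\lambda,\kappa>0$ and a piecewise linear loss on $\mathbb R^{5\times5}$, satisfying Assumption 1 with $G=3$ and $C=6$, such that the following holds. Run (3) with any $\eta\in(0,\kappa]$, from any $W_0$ with $\|W_0\|_F^2\le\kappa\eta$, taking as $g_t$ the gradient of any active affine piece.*

*(i) If $\sigma=0$, then $F(A_t)\ge F_*+\lambda/2$ for every width $k$ and every $t$.*

*(ii) If $\sigma\le\kappa$ and $k\ge L/\eta^2$, then with probability at least $1-p$ the same inequality holds for all $t\le T$.*

We take $\kappa\le\lambda/10$, so part (ii) covers the initialization of Algorithm 1. Hence the lower bound on $\sigma$ in Theorem 1 cannot be replaced by $cG\sqrt R$ for a small constant $c$.

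If the loss may have infinitely many pieces, the failure extends to initializations of fixed size and to varying steps such as $\eta_t=\kappa/\sqrt{t+1}$.

**Theorem 4.** *There exist $\lambda,\kappa>0$ and a loss on $\mathbb R^{3\times3}$, satisfying Assumption 1 with $G=C=2$, such that the following holds. Run (3) with $\sigma=0$, any width, any step sizes $\eta_t\in(0,\kappa]$, any subgradients, and any $W_0$ with $\|W_0\|_F^2\le\kappa$. Then $F(A_t)\ge F_*+\lambda/2$ for every $t$.*

Both lower bounds also hold for averages of the iterates. Their constants are very small, and we have not optimized them.

## 4 Theoretical Analysis

We now prove the four theorems. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

### 4.1 Proof of Theorems 1 and 2

We work under Assumption 2, which includes exact subgradients, and run the process until time $T+1$. Constants in $O(\cdot)$ are absolute and independent of $K$, which is chosen last. Put $\epsilon=G^2R/\sigma^2\le K^{-2}L^{-10}$. The hypotheses give

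$$\eta G\le\epsilon,\qquad \eta\sigma^2/2\le\delta\le\eta\sigma^2\le C,\qquad \eta G^2R\le2\epsilon\delta,\qquad \delta\ge C/\sqrt T.\tag{4}$$

The Gram matrix $X_t=W_tW_t^\top$ turns out to perform subgradient descent on a convex function, in a metric that depends on the current point. The main task is to control the error caused by the varying metric.

**Part I: The Gram recursion.** Let $A(X)$ be the upper right $m\times n$ block of $X\succ0$, and let $x_i$ be the eigenvalues of $X$. With $\omega(y)=y-1-\ln y$, define

$$\rho(X)=\delta\sum_i\omega(\lambda x_i/\delta),\qquad \psi(X)=2f(A(X))+\rho(X).$$

Up to an additive constant, $\rho(X)=\lambda\operatorname{tr}X-\delta\ln\det X$. Thus $\psi$ is convex, and $\psi(X_0)=2f(0)\le2C$.

On symmetric matrices, let $\mathcal L_X(S)=XS+SX$. We use two norms, written in an eigenbasis of $X$:

$$|E|_X^2=\langle E,\mathcal L_X^{-1}E\rangle=\sum_{i,j}\frac{E_{ij}^2}{x_i+x_j},\qquad [E]_X^2=\|X^{-1/2}EX^{-1/2}\|_F^2=\sum_{i,j}\frac{E_{ij}^2}{x_ix_j}.$$

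These formulas give $|\mathcal L_XS|_X=\sqrt2\|SX^{1/2}\|_F$ and

$$\|\mathcal L_X^{-1}E\|_F\le\frac{[E]_X}2,\quad |E|_X^2\le\frac{\|E\|_F[E]_X}2,\quad |E|_X^2\le\frac{\|E\|_F^2}{2x_{\min}},\quad [E]_X^2\le\frac{2|E|_X^2}{x_{\min}}.\tag{5}$$

Let $M_t=\lambda I+\begin{pmatrix}0&g_t\\g_t^\top&0\end{pmatrix}$, let $\bar M_t$ be its conditional mean, and put $W_t'=(I-\eta M_t)W_t$. Then $H_t=\bar M_t-\delta X_t^{-1}$ is a subgradient of $\psi$ at $X_t$. Since $\eta^2\sigma^2=2\eta\delta-\eta^2\lambda\delta$, update (3) becomes

$$D_t:=X_{t+1}-X_t=-\eta\mathcal L_{X_t}H_t+E_t+\xi_t,\tag{6}$$

where

$$\begin{aligned}E_t&=\eta^2(M_tX_tM_t-\lambda\delta I),\qquad \xi_t=-\eta\mathcal L_{X_t}(M_t-\bar M_t)+\zeta_t,\\ \zeta_t&=\tfrac{\eta\sigma}{\sqrt k}\left(W_t'\Xi_t^\top+\Xi_tW_t'^\top\right)+\eta^2\sigma^2\left(\Xi_t\Xi_t^\top/k-I\right).\end{aligned}$$

The $\xi_t$ are martingale differences.

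**Part II: Two probabilistic estimates.**

**Lemma 1.** *There is an absolute $c_0\in(0,1/4]$ such that, with probability at least $1-p/2$, we have $X_t\succeq(c_0\delta/G)I$ for all $t\le T+1$.*

*Proof.* Let $j=\lfloor c_1/(\eta G)\rfloor\ge1$ for a small absolute $c_1$, and let $s=\max(0,t-j)$. With $\Phi_i=(I-\eta M_i)\cdots(I-\eta M_s)$,

$$W_t=\Phi_{t-1}\Big(W_s+\tfrac{\eta\sigma}{\sqrt k}\sum_{i=s}^{t-1}\Xi_i+\tfrac{\eta\sigma}{\sqrt k}\sum_{i=s}^{t-1}(\Phi_i^{-1}-I)\Xi_i\Big).$$

Since $\|M_i\|\le2G$, we have $\|\Phi_i^{\pm1}-I\|=O(c_1)$. Also, $\Phi_i$ is determined before $\Xi_i$ is drawn. For fixed unit vectors $x,y$, the sum $\sum_ix^\top(\Phi_i^{-1}-I)\Xi_iy$ is therefore sub-Gaussian with variance proxy $O(c_1^2j)$. A union bound over $9^{N+k}$ pairs from $1/4$-nets gives $\|\sum_i(\Phi_i^{-1}-I)\Xi_i\|=O(c_1\sqrt{jk})$, except with probability $e^{-k}$.

The singular values of an $N\times k'$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt{k'}$, except with probability $2e^{-u^2/2}$ [Vershynin, 2012]. There are two cases.

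- If $t\ge j$, restrict to a $(k-N)$-dimensional subspace orthogonal to the rows of $W_s$. There $\sum_i\Xi_i$ has least singular value at least $\sqrt{jk}/2$. Hence $X_t\succeq(\eta^2\sigma^2j/16)I$ when $c_1$ is small.
- If $t<j$, the least singular value of $W_0$ is at least $\sqrt{\delta/G}$, while both noise terms have norm $O(\sqrt{c_1\delta/G})$.

Each case fails with probability $e^{-\Omega(k)}$. Since $k\ge K^2L^{12}$, a union bound over $t$ finishes the proof. ∎

Call $X$ *regular* if $X\succeq(c_0\delta/G)I$ and $\rho(X)\le4C$. The elementary inequalities

$$\omega(y)\ge y/2-1,\qquad \omega(y)\ge\frac{(y-1)^2}{2\max(1,y)}\tag{7}$$

show that every regular $X$ satisfies

$$\|X\|\le10R,\qquad\|\lambda X-\delta I\|_F\le9C,\qquad\|(\lambda I-\delta X^{-1})X^{1/2}\|_F^2\le\frac{8GC}{c_0}.\tag{8}$$

For the last bound, put $y_i=\lambda x_i/\delta$. The left side is $\lambda\delta\sum_i(y_i-1)^2/y_i\le2\lambda\max(1,1/y_{\min})\rho(X)$.

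When $X_t$ is regular, (4), (5) and (8) give

$$|\mathcal L_{X_t}H_t|_{X_t}=O(G\sqrt R),\qquad\|E_t\|_F=O(\eta^2G^2R),\qquad|E_t|_{X_t}=O(\eta G\sqrt R).\tag{9}$$

For a small absolute $c\le1/10$, set

$$r=c/L^2,\qquad\Gamma=\delta r^2/320,\qquad h=\sqrt{6\eta\Gamma},\qquad\mathcal B_a=\{X:[X-X_a]_{X_a}\le r\}.$$

Every $X\in\mathcal B_a$ lies between $(1-r)X_a$ and $(1+r)X_a$. The same comparison holds for $\mathcal L_X$ and $\mathcal L_{X_a}$ as quadratic forms.

**Lemma 2.** *With probability at least $1-p/2$, the following holds for all $a\le s<e\le T+1$. If $X_s,\dots,X_{e-1}$ are regular and lie in $\mathcal B_a$, then*

$$\Big|\sum_{t=s}^{e-1}\xi_t\Big|_{X_a}\le rh\sqrt{e-s},\qquad|D_s|_{X_a}\le rh.$$

*Proof.* We use two standard facts for $q\ge2$. Hilbert-valued martingale differences satisfy $\|\sum d_t\|_{L^q}\le(q-1)(\sum\|d_t\|_{L^q}^2)^{1/2}$ [Burkholder, 1988]. A polynomial of degree at most two in Gaussian variables satisfies $\|\cdot\|_{L^q}\le(q-1)\|\cdot\|_{L^2}$ [Janson, 1997], and this extends to vector-valued polynomials by Minkowski's inequality.

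Suppose $X_t$ is regular. By (4) and (8), $\|X_t^{-1/2}W_t'\|=O(1)$. Apply $|B+B^\top|_X\le2\|X^{-1/2}B\|_F$ to the linear part of $\zeta_t$, and (5) to its quadratic part. Conditionally on the past and on $g_t$, this yields

$$\mathbf E|\zeta_t|_{X_t}^2=O(\eta^2\sigma^2N^2/k)=O(\eta^2G^2R/L^2).$$

The other part of $\xi_t$ has norm $O(\eta G\sqrt R)$. So for $q=6L$, the conditional $L^q$ norm of $|\xi_t|_{X_t}$ is $O(\eta G\sqrt R)$.

Now condition on the history up to time $a$, and multiply $\xi_t$ by the indicator that $X_t$ is regular and lies in $\mathcal B_a$. Burkholder's and Markov's inequalities bound the resulting sum by $O(L\eta G\sqrt R)\sqrt{e-s}$, except with probability $\exp(-6L)$. Take a union bound over at most $8T^3$ triples. Together with (6) and (9), this also gives $|D_s|_{X_a}=O(L\eta G\sqrt R)$. Finally, $L^2\eta^2G^2R/(rh)^2=O(L^2\epsilon/r^4)$, which is as small as needed for large $K$. ∎

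For orthogonalized noise, $\zeta_t=0$, so Lemma 2 needs no condition on $k$. Lemma 1 then follows by induction from $x_{\min}(X_{t+1})\ge(1-4\eta G)x_{\min}(X_t)+\eta\delta$. The width is not used again. We assume from now on that both events occur, and the rest of the argument is deterministic.

**Part III: A local regret inequality.** Fix a time $a$ with $\psi(X_a)\le2C$, and drop the subscript $X_a$ from both norms. For $X\in\mathcal B_a$,

$$\rho(X)\le\rho(X_a)+r\|\lambda X_a-\delta I\|_F+\delta r^2\le4C.$$

Hence every iterate in $\mathcal B_a$ is regular. For such an iterate, Lemma 2 and (5) give $[D_t]^2=O(r^4\eta G)$, so

$$|D_t|\le rh,\qquad[D_t]\le r/4.\tag{10}$$

For a comparator $Z\in\mathcal B_a$, define

$$v(X)=\mathcal L_X^{-1}(X-Z),\qquad v^\circ(X)=v(X)-\mathcal L_{X_a}^{-1}(X-Z).$$

The field $v^\circ$ is the error made by freezing the metric at $X_a$. The next bound does not depend on the condition number of $X_a$.

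**Lemma 3.** *For $X,X'\in\mathcal B_a$ and symmetric $Q$, we have $|\langle v^\circ(X')-v^\circ(X),Q\rangle|\le6r|X'-X||Q|$.*

*Proof.* Let $E=X'-X$, $S=\mathcal L_X^{-1}(X-Z)$ and $S'=\mathcal L_{X'}^{-1}Q$. The resolvent identity gives

$$\langle v^\circ(X')-v^\circ(X),Q\rangle=\langle(\mathcal L_{X'}^{-1}-\mathcal L_{X_a}^{-1})E,Q\rangle-\langle E,SS'+S'S\rangle.$$

The first term has absolute value at most $\frac r{1-r}|E||Q|$. In an eigenbasis of $X$,

$$(X^{-1/2}SX^{1/2})_{ij}=\frac{(X-Z)_{ij}}{\sqrt{x_ix_j}}\cdot\frac{x_j}{x_i+x_j}.$$

With (5), this shows $\|S\|+\|X^{-1/2}SX^{1/2}\|\le\frac32[X-Z]_X\le\frac{3r}{1-r}$. Therefore

$$\begin{aligned}|\langle E,SS'+S'S\rangle|&\le|E|_X\sqrt2\,\|(SS'+S'S)X^{1/2}\|_F\\&\le\frac{3r}{1-r}|E|_X\sqrt2\,\|S'X^{1/2}\|_F\le\frac{3r\sqrt{1+r}}{(1-r)^{5/2}}|E||Q|.\end{aligned}$$

The two coefficients sum to less than $6r$ when $r\le1/10$. ∎

**Lemma 4.** *Suppose that $X_s,\dots,X_e\in\mathcal B_a$, with $a\le s<e$, and that $|X_{t'}-X_t|\le2h\sqrt{t'-t}$ for $s\le t<t'\le e$. Then for every $Z\in\mathcal B_a$,*

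$$\eta\sum_{t=s}^{e-1}\big(\psi(X_t)-\psi(Z)\big)\le0.6|X_s-Z|^2-0.5|X_e-Z|^2+\frac{\eta\Gamma}{4L}(e-s).\tag{11}$$

*Proof.* By convexity and (6),

$$\begin{aligned}\eta\big(\psi(X_t)-\psi(Z)\big)&\le\langle v(X_t),-D_t+E_t+\xi_t\rangle\\&=\tfrac12|X_t-Z|^2-\tfrac12|X_{t+1}-Z|^2+\tfrac12|D_t|^2+\langle v(X_t),E_t\rangle\\&\qquad-\langle v^\circ(X_t),D_t\rangle+\langle v(X_t),\xi_t\rangle.\end{aligned}$$

The third and fourth terms are $O(r^2h^2)$ by (4), (5), (9) and (10).

We sum the last two terms by a dyadic argument. Suppose two sequences $u_t,y_t$ satisfy $|\langle u_j-u_i,y_l-y_j\rangle|\le\alpha\sqrt{(j-i)(l-j)}$ for $i<j<l$. Put $I(i,l)=\sum_{t=i}^{l-1}\langle u_t-u_i,y_{t+1}-y_t\rangle$. Then $I(i,i+1)=0$ and

$$I(i,l)=I(i,j)+I(j,l)+\langle u_j-u_i,y_l-y_j\rangle.$$

Repeated splitting at midpoints gives $|I(s,e)|=O(\alpha L(e-s))$.

Apply this first to $u_t=v^\circ(X_t)$ and $y_t=X_t$. Then apply it to $u_t=v(X_t)$ and the partial sums of $\xi_t$. By Lemmas 2 and 3, $\alpha=O(rh^2)$ in both cases. Since $v(Z)=v^\circ(Z)=0$, the remaining term $\langle u_s,y_e-y_s\rangle$ is $O(rh|X_s-Z|\sqrt{e-s})$ in both cases. The total error is thus

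$$O(r)|X_s-Z|^2+O(rL)h^2(e-s).$$

This proves (11) once $c$ is small enough. ∎

**Part IV: Descent over windows.** Write $\psi_t=\psi(X_t)$. Let $b$ be the first time in $(a,T]$ with $\psi_b<\psi_a-\Gamma$, or $b=T+1$ if there is none. We call $[a,b)$ a *window*. Inside a window, (11) reproduces its own hypotheses.

**Lemma 5.** *We have $\psi_t\le\psi_a+\Gamma$ for $a\le t<b$. If $\gamma:=\psi_a-2F_*\ge\delta$, then $b-a=O\big(\Gamma R/(\eta\delta\gamma)\big)$.*

*Proof.* We show by induction on $e\le b$ that

$$[X_t-X_a]\le r/2\quad\text{and}\quad|X_{t'}-X_t|\le h\sqrt{t'-t}\qquad(a\le t\le t'\le e).\tag{12}$$

This is trivial for $e=a$. Assume it for some $e<b$. By (10), Lemma 4 applies to every subinterval of $[a,e+1]$.

*Function values.* Fix $t\le e$, and let $S_j$ be the average of $\psi_{t-j+1},\dots,\psi_t$. Inequality (11) with $Z=X_s$ and $s=t-j+1$ gives $S_j\le\psi_{t-j+1}+\Gamma/(4L)$. Since $(j-1)S_{j-1}=jS_j-\psi_{t-j+1}$, we obtain $S_{j-1}\le S_j+\Gamma/(4L(j-1))$. Summing over $j$,

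$$\psi_t\le\psi_a+\frac{\Gamma(2+\ln T)}{4L}\le\psi_a+\Gamma.$$

*Increments.* The values $\psi_a,\dots,\psi_e$ now lie within $2\Gamma$ of each other. So (11) with $Z=X_s$ gives

$$|X_{e+1}-X_s|^2\le4.5\,\eta\Gamma(e+1-s)\le h^2(e+1-s).$$

*Containment.* Suppose $e>a$, and take $Z=(X_a+X_e)/2$. For $|z|\le1/10$, we have $\ln(1+z/2)-\frac12\ln(1+z)\ge z^2/10$. Applied to the log-determinant in $\psi$, this gives

$$\psi(Z)\le\psi_a+\Gamma/2-\delta[X_e-X_a]^2/10.$$

Also $|X_a-Z|^2=|X_e-Z|^2\le1.5\,\eta\Gamma(e-a)$. Inequality (11) on $[a,e]$ now yields $\delta[X_e-X_a]^2/10\le2\Gamma$, that is, $[X_e-X_a]\le r/4$. This bound is trivial for $e=a$. By (10), $[X_{e+1}-X_a]\le r/2$, which completes the induction and proves the first claim.

*Window length.* A balanced factorization of a minimizer $A_*$ gives $X_*\succeq0$ with $A(X_*)=A_*$ and $\operatorname{tr}X_*=2\|A_*\|_*$. The matrix $Z_*=X_*+(\delta/\lambda)I$ satisfies $\psi(Z_*)\le2F_*$. By (8), $\|Z_*-X_a\|_F=O(R)$. Put

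$$d=[Z_*-X_a],\qquad\theta=\frac{8\Gamma}{\gamma+\delta d}\le1,\qquad Z=X_a+\theta(Z_*-X_a).$$

Since $\theta d\le8\Gamma/\delta\le r$, we have $Z\in\mathcal B_a$. Let $z_i$ be the eigenvalues of $X_a^{-1/2}(Z_*-X_a)X_a^{-1/2}$. Convexity of $f$ gives

$$\begin{aligned}\psi(Z)&\le\psi_a-\theta\gamma-\delta\sum_i\big(\ln(1+\theta z_i)-\theta\ln(1+z_i)\big)\\&\le\psi_a-\theta\gamma-\delta\theta\sum_i\omega(1+z_i)+\delta\theta^2d^2.\end{aligned}$$

By (7), $\sum_i\omega(1+z_i)\ge d^2/(2+2d)\ge(d-1)/2$. Using $\gamma\ge\delta$ and $\delta\theta^2d^2\le\Gamma$, we get $\psi(Z)\le\psi_a-3\Gamma$. Moreover, (5) gives

$$|Z-X_a|^2=O(\theta^2Rd)=O\big(\Gamma^2R/(\delta\gamma)\big).$$

In (11) on $[a,b]$, each summand is at least $2\Gamma$. Hence $b-a\le|Z-X_a|^2/(\eta\Gamma)$, as claimed. ∎

Partition $\{0,\dots,T\}$ into consecutive windows. Their initial values decrease, so each satisfies $\psi_a\le2C$. Their initial gaps $\gamma_i$ start at most at $2C$ and decrease by at least $\Gamma$ each time. The windows with $\gamma_i\ge\delta$ therefore have total length

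$$O\Big(\frac R{\eta\delta}\Big)\sum_i\frac\Gamma{\gamma_i}=O\Big(\frac R{\eta\delta}\Big(1+\ln\frac{2C}\delta\Big)\Big)=O\Big(\frac{RL}{\eta^2\sigma^2}\Big)=O\Big(\frac TK\Big).$$

For large $K$ the last window has $\gamma_i<\delta$, and so

$$\psi(X_T)\le2F_*+2\delta.\tag{13}$$

**Part V: Return to the nuclear norm.** For $\Lambda\in\mathbb R^{m\times n}$ with $\|\Lambda\|<1$, let $S=I-\begin{pmatrix}0&\Lambda\\\Lambda^\top&0\end{pmatrix}$ and $Y=\lambda X/\delta$. The inequality $\operatorname{tr}(SY)-N-\ln\det(SY)\ge0$ reads

$$\tfrac12\rho(X)\ge\lambda\langle\Lambda,A(X)\rangle+\tfrac\delta2\ln\det(I-\Lambda\Lambda^\top).\tag{14}$$

The right side is the dual term of Xiao *et al.* [2017], with a logarithmic barrier in place of their hinge penalty on the spectral norm.

Let $s_i$ be the singular values of $A_T$, let $\vartheta=2\delta L/\lambda$, and put $\mu_i=\min(s_i,\vartheta)$. Choose $\Lambda$ with the singular vectors of $A_T$ and singular values $(1-1/T)\mu_i/\vartheta$. Concavity of the logarithm gives $\ln\det(I-\Lambda\Lambda^\top)\ge-L\|\mu\|_2^2/\vartheta^2$. Also $s_i\mu_i/\vartheta=(s_i-\vartheta)_++\mu_i^2/\vartheta$. Thus (14) yields

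$$\tfrac12\rho(X_T)\ge\Big(1-\frac1T\Big)\lambda\|\widehat A_T\|_*+\frac{\lambda\|\mu\|_2^2}{4\vartheta}.$$

In particular, $\lambda\|\widehat A_T\|_*/T\le4C/T\le4\delta$. Combining this with (13),

$$f(A_T)+\lambda\|\widehat A_T\|_*+\frac{\lambda\|\mu\|_2^2}{4\vartheta}\le F_*+5\delta.$$

The first bound of Theorem 1 follows from $\|A_T\|_*\le\|\widehat A_T\|_*+m\vartheta$. The second follows from

$$f(\widehat A_T)-f(A_T)\le G\|\mu\|_2\le\frac{\lambda\|\mu\|_2^2}{4\vartheta}+\frac{G^2\vartheta}\lambda.\qquad∎$$

### 4.2 Proof of Theorem 3

The auxiliary notation of Section 4.1 is no longer in force. Let $b$ be the reciprocal of a large integer, and set

$$\lambda=b^{10},\qquad(\nu_0,\nu_1,\nu_2)=(b^8,\ 1,\ 1+b^{20}),\qquad\tau=4b^{-20}.$$

For $s\in\{\pm1\}^3$, define $J(s)=2\lambda B_0+b^4s_0(s_1B_1+s_2B_2)$, where

$$B_0=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad B_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

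Every matrix $\lambda I+J(s)$ has upper left entry $-\lambda$, so they all share a direction of negative curvature. We first show that switching between them can nevertheless be stable. We then make the algorithm generate the switching by itself.

**Part I: A stable switching pattern.** Let $\mathrm{sq}$ be a $1$-periodic $\pm1$-valued function that equals $\operatorname{sign}(z)$ for $0<|z|<1/2$. For phases $\theta\in\mathbb R^3$, put $S_i(u)=\mathrm{sq}(\theta_i-\nu_iu/4)$ and $J_\theta(u)=J(S_0(u),S_1(u),S_2(u))$.

**Lemma 6.** *For small enough $b$ there is $\iota>0$ with the following property. Let $0=u_0<\dots<u_q\in[\tau,\tau+\iota]$ have steps $\eta_j=u_{j+1}-u_j\le\iota$. Suppose that $\|J_j\|\le1$ and that $\sum_j\int_{u_j}^{u_{j+1}}\|J_j-J_\theta(u)\|\,du\le\iota$ for some $\theta$. Then, for either fixed sign,*

$$\big\|\big(I-\eta_{q-1}(\lambda I\pm J_{q-1})\big)\cdots\big(I-\eta_0(\lambda I\pm J_0)\big)\big\|\le1/2.$$

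*Proof.* By Gronwall's inequality, it suffices to prove $e^{-\lambda\tau}\|\Phi\|\le1/4$ uniformly in $\theta$, where $\Phi$ is the propagator of $\dot x=\mp J_\theta(u)x$ on $[0,\tau]$. In this proof, $O(\cdot)$ refers to $b\to0$.

The wave $S_1$ has period $4$. Divide $[0,\tau]$ into $b^{-11}$ groups of $M=b^{-9}$ periods. Within a group, $S_2$ agrees with a fixed translate of $S_1$, outside a set of measure $O(b^{11})$ per period. Let $\ell\in[0,2)$ be the lag of this translate modulo $2$.

Consider a period on which $S_0$ is constant, replace $S_2$ by the translate, and expand the propagator to second order. Both waves have mean zero. Their first-order terms therefore vanish, and their second-order terms add up to $b^8\alpha(B_1B_2-B_2B_1)$. Here $\alpha$ is the signed area enclosed by the curve $(\int S_1,\int S_2)$. That curve is a rectangle, with $|\alpha|=2\ell(2-\ell)$. The commutator generates planar rotations, so the propagator over the period is

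$$\mathcal R\mp8\lambda B_0+O(b^{12}),$$

where $\mathcal R$ is a rotation through an angle of size $b^8|\alpha|$. This rotation is the same throughout the group.

The wave $S_0$ switches in only $O(1/b)$ periods of a group, and each such period adds an error $O(b^4)$. We have $M\lambda=b$ and $B_0\mathcal R=\mathcal R^{-1}B_0$. Hence the propagator over the group is

$$\mathcal R^M\mp8\lambda\Big(\sum_{j=1}^M\mathcal R^{M-2j+1}\Big)B_0+O(b^2).$$

The geometric sum has norm at most $\min\{M,1/|\sin(b^8\alpha)|\}$. So the group propagator has norm $1+O(b^{3/2})$ if $|\alpha|\ge\sqrt b$, and $1+O(b)$ otherwise. The lag moves at constant speed through two full cycles during $[0,\tau]$, so only an $O(\sqrt b)$ fraction of the groups are of the second kind. Therefore $\ln\|\Phi\|\le O(b^{-19/2})$, whereas $\lambda\tau=4b^{-10}$. ∎

Fix such a $b$. From now on, constants in $O(\cdot)$ may depend on $b$, and $\kappa$ is chosen last.

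**Part II: The loss.** For $A\in\mathbb R^{5\times5}$, let $a_0,a_1,a_2$ be its first three diagonal entries and $\Delta$ its trailing $2\times2$ block. Define

$$f(A)=1-\lambda\sum_ia_i+\max_{s\in\{\pm1\}^3}\max\Big\{2\sum_is_i\nu_i(a_i-1)-\frac{\nu_0}2,\ \ \sum_is_i\nu_i(a_i-1)+\langle J(s),\Delta\rangle\Big\}.$$

Call the first kind of piece *far* and the second *near*. The far pieces ensure $f\ge0$, and Assumption 1 holds with $G=3$ and $C=6$. Since $\|A\|_*\ge\sum_ia_i$ and $\|J(s)\|_F\le1$,

$$F(A)\ge1-\|\Delta\|_F,\qquad\text{while}\qquad F(\operatorname{diag}(1,1,1,1,0))=1-\lambda.\tag{15}$$

It suffices to show that $\|\Delta\|_F$ never exceeds $\lambda/2$.

Let $P=(U+V)/2$ and $Q=(U-V)/2$. Every $g_t$ is symmetric and block diagonal. Apart from the noise, (3) multiplies $P$ by $I-\eta(\lambda I+g_t)$ and $Q$ by $I-\eta(\lambda I-g_t)$.

In case (ii), Gaussian tail bounds give $\|(I-\eta M_t)W_t\Xi_t^\top\|=O(\|W_t\|_F\sqrt L)$ and $\|\Xi_t\|^2=O(k)$ for all $t<T$, with probability at least $1-p$. Here $(I-\eta M_t)W_t$ again denotes the noiseless update. On this event, and while $\|W_t\|_F=O(1)$, the noise changes $PP^\top$ and $QQ^\top$ by $O(\kappa\eta^2)$ per step. We treat both cases together by allowing arbitrary errors of that size.

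Let $x_i$ and $y_i$ be the squared norms of the first three rows of $P$ and $Q$. Let $w$ be the total squared norm of the last two rows of both matrices. Then $a_i=x_i-y_i$ and $\|\Delta\|_F\le w$. With $\chi=2$ for a far piece and $\chi=1$ for a near piece,

$$x_i^+=(1-\eta\chi s_i\nu_i)^2x_i+O(\kappa\eta^2),\qquad y_i^+=(1-2\eta\lambda+\eta\chi s_i\nu_i)^2y_i+O(\kappa\eta^2).\tag{16}$$

**Part III: The trap.** Suppose that $w+\sum_iy_i\le\sqrt\kappa\,\eta$ at all times so far, as it is initially. We show that this quantity is $O(\kappa\eta)$ up to and including the next step. For small $\kappa$, induction and (15) then prove the theorem.

By maximality of the selected piece, $s_i=\operatorname{sign}(a_i-1)$ whenever $\nu_i|a_i-1|>w$. Hence

$$s_i=\operatorname{sign}(x_i-1)\quad\text{unless}\quad|x_i-1|=O(\sqrt\kappa\,\eta).\tag{17}$$

In particular $x_i\le2$, so $\|W\|_F=O(1)$.

The two factors that are squared in (16) have sum $2-2\eta\lambda$. Thus $(x_iy_i)^+\le(1-\eta\lambda)x_iy_i+O(\kappa\eta^2)$, and $x_iy_i=O(\kappa\eta)$ at all times. This bounds $y_i$ when $x_i>1/2$. When $x_i\le1/2$, we have $s_i=-1$ and $y_i^+\le(1-\eta\lambda)y_i+O(\kappa\eta^2)$. Consequently $y_i=O(\kappa\eta)$ throughout.

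Until a near piece is first selected, $w^+\le(1-\eta\lambda)w+O(\kappa\eta^2)$, so $w=O(\kappa\eta)$. At that first selection, $\sum_i\nu_i|a_i-1|\le\nu_0/2+w$, and so every $x_i\ge1/3$. By (16) and (17), each $\ln x_i$ comes within $O(\eta)$ of zero after $O(1/\eta)$ further steps, and stays there. During these steps $w$ remains $O(\kappa\eta)$. Afterwards only near pieces are active.

Now put $z_i=(\ln x_i)/(4\eta\nu_i)$. Expanding (16) to second order gives

$$z_i^+=z_i-\frac{s_i}2-\frac{\eta\nu_i}4+O(\kappa\eta).\tag{18}$$

By (17), after $O(1)$ more steps we have $|z_i|\le1/2+O(\sqrt\kappa)$ permanently. Hence $s_i=\mathrm{sq}(z_i)$, unless $z_i$ is within $O(\sqrt\kappa)$ of a multiple of $1/2$.

Modulo $1$, the term $s_i/2$ in (18) does not depend on the sign. So in any block of $\lceil\tau/\eta\rceil$ steps starting at time $t$,

$$s_i(t+j)=(-1)^j\,\mathrm{sq}\big(z_i(t)-\nu_i\,j\eta/4\big)$$

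for all but an $O(\sqrt\kappa)$ fraction of the indices $j$. The factors $(-1)^j$ cancel in $s_0s_1$ and $s_0s_2$. The selected matrices $J(s)$ therefore satisfy the hypothesis of Lemma 6 with $\theta_i=z_i(t)$.

Applying that lemma to the last two rows of $P$ and of $Q$, we find that each block maps $w$ to at most $w/4+O(\kappa\eta)$. Inside a block, all partial products have norm $O(1)$. Thus $w=O(\kappa\eta)$ at all times. ∎

### 4.3 Proof of Theorem 4

We keep $\lambda$, $\tau$ and Lemma 6, and now drive the switching by one slowly converging coordinate. For $A\in\mathbb R^{3\times3}$, let $a=A_{11}$ and let $\Delta$ be the trailing $2\times2$ block. Put $\mu=1/(20\tau)$. For $v\in(0,1/2]$, define

$$u(v)=\frac1{2\mu}\ln\frac{1-v}v,\qquad\ell_v(A)=\mu v(1-a)-\frac{\mu v^2}2+\langle J_{\mathbf 0}(u(v)),\Delta\rangle,$$

where $J_{\mathbf 0}$ is the pattern with zero phases. Let

$$f(A)=1-\lambda a+\max\Big\{\tfrac34-a,\ \ a-2,\ \ \sup_v\ell_v(A)\Big\}.$$

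Assumption 1 holds with $G=C=2$. We replace the bounded family $\{\ell_v\}$ by its closure, so that every subgradient is a convex combination of gradients of active pieces. As before, $F(A)\ge1-\|\Delta\|_F$ and $F(\operatorname{diag}(1,1,0))=1-\lambda$.

Define $x,y,w$ as in Section 4.2, so that $a=x-y$ and $\|\Delta\|_F\le w$. Completing the square shows that, for $1/2\le a<1$, every active $\ell_v$ satisfies

$$|v-(1-a)|\le2\sqrt{w/\mu}.\tag{19}$$

While $a<0.7$, only the piece $3/4-a$ is active, and $y$ and $w$ do not increase. From then until $x\ge0.81$, every active piece of $f$ has slope at most $-\lambda-\mu/10$ in $a$, by (19), as long as $w$ is small. This stage has total step length $O(1)$, so $y$ and $w$ remain $O(\kappa)$. If either stage never ends, we are done.

In the last stage we maintain

$$x<1,\qquad\sqrt w+y\le\kappa^{1/4}(1-x).\tag{20}$$

At its start, the ratio $(\sqrt w+y)/(1-x)$ is $O(\sqrt\kappa)$. Under (20), only pieces $\ell_v$ are active, and (19) gives $v=(1+O(\kappa^{1/4}))(1-x)$ for each of them. With $\bar v$ an average of such values,

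$$x^+=(1+\eta_t\mu\bar v)^2x,\qquad y^+=(1-2\eta_t\lambda-\eta_t\mu\bar v)^2y.$$

Thus $u(1-x)$ advances by $(1+O(\kappa^{1/4}))\eta_t$ per step, and every active $u(v)$ is within $O(\kappa^{1/4})$ of it. Lemma 6 therefore applies to each block of steps with total length in $[\tau,\tau+\kappa]$.

Over such a block, $\sqrt w$ and $y$ are at least halved. On the other hand, $1-x^+\ge(1-3\eta_t\mu)(1-x)$, so $1-x$ keeps at least $3/4$ of its value. The ratio $(\sqrt w+y)/(1-x)$ therefore decreases from block to block, and it grows by at most a constant factor inside a block. It stays $O(\sqrt\kappa)$, which preserves (20). Hence $\|\Delta\|_F\le w=O(\kappa)\le\lambda/2$ at all times. ∎
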